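\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The critical sampling density in non-negative super-resolution: two samples per source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of non-negative point sources from samples of their Gaussian blur, when the field of view is much wider than the kernel and holds arbitrarily many sources. We prove that recovery on the line is Lipschitz stable, with constants independent of the numbers of sources and samples, if and only if on every long interval the samples outnumber twice the sources by a margin proportional to its length. Both sets may be irregular, the sources need not be separated, and there may be any fixed number of them per kernel width. Under this condition we construct dual certificates with bounded coefficients and show that the error at a point is governed by the noise near that point. For infinite spike trains, including Poisson ones, exact recovery has a sharp threshold at two samples per source. In dimension $d$, more than $2^d$ pixels per source suffice for a Poisson field. The main tool is an estimate that locates the zeros of a sum of Gaussians uniformly in the number of terms.
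\end{abstract}

\section{Problem setup}

An image in microscopy or astronomy is usually far wider than the point spread function, and it contains many sources. Some of them overlap, and most are far from one another. A recovery guarantee for such an image should depend on the local densities of sources and samples, and not on their total numbers. Our aim is to find the density at which such a guarantee becomes possible.

We take the width $\sigma$ of the kernel as the unit of length, so that $\phi(t)=e^{-t^2}$. The field of view is a closed interval $I\subset\R$, possibly unbounded. In these units the usual domain $[0,1]$ becomes $[0,1/\sigma]$. The signal is
\begin{equation*}
  x=\sum_{t\in T}a_t\delta_t,\qquad a_t>0,
\end{equation*}
where $T\subset I$ is locally finite. If $T$ is infinite, we assume that $\int e^{-\gamma t^2}dx<\infty$ for every $\gamma>0$. The sampling set $S\subset I$ is \emph{$h$-separated}: distinct samples are at least $h>0$ apart. The measurements are
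\begin{equation*}
  y_s=\int\phi(t-s)\,dx(t),\qquad s\in S.
\end{equation*}
We write $\hat x$ for an arbitrary non-negative measure on $\R$ and $\hat y_s$ for its measurements. Our bounds hold for every such $\hat x$, so they apply to any program that fits a non-negative measure to the data.

For finite $S$, the dual of total variation minimisation is
\begin{equation}
  \max_{\lambda}\ \sum_{s\in S}\lambda_sy_s
  \quad\text{subject to}\quad
  q_\lambda(t):=\sum_{s\in S}\lambda_s\phi(t-s)\le1,\quad\forall t\in I.
  \label{eq:dual}
\end{equation}
We use dual vectors in a slightly more general way. We call $\lambda$ a \emph{certificate for a function $f$} if
\begin{equation*}
  q_\lambda\ge f\ \text{ on }\R,\qquad q_\lambda=f\ \text{ on }T.
\end{equation*}
In that case, provided that $\sum_s|\lambda_s|(y_s+\hat y_s)<\infty$,
\begin{equation}
  \int f\,d\hat x-\int f\,dx\le\sum_{s\in S}\lambda_s(\hat y_s-y_s).
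  \label{eq:weak}
\end{equation}

Certificates have been the basic tool in the subject since \cite{cfg}. For $K$ non-negative sources, no separation is needed \cite{srr}, and any $M\ge2K+1$ samples determine $x$ \cite{ettt}. In dimension $d$, a grid of $(2K+1)^d$ samples suffices \cite{ebt,kr}. The accompanying noise bounds are not uniform in $K$. Chr\'etien, Thompson and Toader \cite{ctt,ctt2} bound the primal error in terms of the error in a solution $\lambda^*$ of \eqref{eq:dual}. Their bounds grow with $M$, and they involve the size of $\lambda^*$ and the curvature of $q_{\lambda^*}$, which are left unestimated. They observe that a tight bound ought to depend on how densely the neighbourhood of each source is sampled. That observation is the starting point of this paper.

Existing guarantees suited to wide fields restrict the sources at the scale of the kernel. The sampling theorems of \cite{bfg,mbfg}, which allow signed weights, need a separation proportional to $\sigma$ and samples close to each source. The results of \cite{mc,bendory} allow clusters of positive sources on a fully observed grid, but limit the average number of sources per kernel width. Density conditions go back to \cite{donoho} for sparse measures on a lattice with band-limited data. For the Gaussian, sharp density theorems are known for linear sampling problems in which the centres form a lattice \cite{grs,grs2}.

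In this paper we show that uniform stability is characterised by the following condition, where $\eta>0$ and $B\ge0$:
\begin{equation}
  \#(S\cap J)-2\,\#(T\cap J)\ \ge\ \eta|J|-B
  \quad\text{for every bounded interval }J\subset I.
  \label{eq:D}
\end{equation}
We also find the threshold for exact recovery of infinitely many sources.

\section{Recovery as a function of the sampling density}

We state four theorems. The first two characterise stability, and the last two concern exact recovery on the whole line and in $\R^d$.

\begin{theorem}
\textbf{(Local stability above two samples per source)}
Suppose that \eqref{eq:D} holds and that $|I|\ge2(B+3)/\eta+2$. Let $0<\Delta\le1$. There are constants $c=c(h,\eta,B)>0$ and $C=C(h,\eta,B,\Delta)$ with the following property. Let $u\in I$, let $r$ be the number of sources in $[u-\Delta,u+\Delta]$, and let $f$ be supported in $[u-\Delta/2,u+\Delta/2]$ with $\|f\|_{C^{2r}}\le1$. Then $f$ has a certificate with
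\begin{equation*}
  |\lambda_s|\le Ce^{-c(s-u)^2},\qquad s\in S.
\end{equation*}
Consequently, every non-negative measure $\hat x$ satisfies
\begin{equation}
  \left|\int f\,d(\hat x-x)\right|\le C\delta(u),
  \quad\text{where}\quad
  \delta(u)=\sum_{s\in S}e^{-c(s-u)^2}|\hat y_s-y_s|.
  \label{eq:local}
\end{equation}
\label{thm:stable}
\end{theorem}

The constants do not depend on the number of sources, the number of samples, the weights, the minimum separation or the length of $I$. If the noise in each sample is at most $\delta$ and $\hat x$ fits the data to the same accuracy, then $\delta(u)=O(\delta)$ everywhere. Near an isolated source $t_0$, we may take for $f$ a cut-off times $1$, $t-t_0$ or $(t-t_0)^2$. The local mass and the first two moments of $\hat x$ are then correct up to $O(\delta)$. Condition \eqref{eq:D} compares $S$ and $T$ on the same interval, so the sources may be dense wherever the samples are.

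The next statement treats clusters and returns to the dual program.

\begin{corollary}
\textbf{(Transport error and dependence on $\lambda$)}
In the setting of Theorem \ref{thm:stable}, the following hold with positive constants $C$, $c'$ depending only on $h,\eta,B,\Delta$.

(a) Let $r\ge1$ and $a=x([u-\Delta,u+\Delta])$. If $f$ is $1$-Lipschitz and supported in $[u-\Delta/4,u+\Delta/4]$, then
\begin{equation*}
  \left|\int f\,d(\hat x-x)\right|\le C\left(\delta(u)+a^{1-1/(2r)}\delta(u)^{1/(2r)}\right).
\end{equation*}

(b) There is $\lambda^*$ with $\|\lambda^*\|_\infty\le C$ such that $q_{\lambda^*}=1$ on $T$, $q_{\lambda^*}<1$ elsewhere, and
\begin{equation*}
  -q_{\lambda^*}''(t)\ge2\kappa_t,\qquad
  \kappa_t=\prod_{z\in T,\ 0<|z-t|<1}(z-t)^2,\qquad t\in T.
\end{equation*}
If $t\in T$ and $\|\lambda-\lambda^*\|_\infty\le c'\kappa_t^2$, then $q_\lambda$ has a local maximiser within $C\|\lambda-\lambda^*\|_\infty/\kappa_t$ of $t$.
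\label{cor}
\end{corollary}

For finite $S$, the vector $\lambda^*$ solves \eqref{eq:dual}. For this solution, part (b) removes $M$ from the location bound of \cite{ctt} and estimates the two quantities that were left unestimated there.

The exponent in (a) is optimal. Put the weight $\binom{2r}{i}$ at $i\varepsilon$, with odd $i$ forming $x$ and even $i$ forming $\hat x$. The transport error has order $\varepsilon$, while the samples differ by $O(\varepsilon^{2r})$. The constants must also grow quickly with the source density $D$. By Poisson summation, the blurs of $\sum_k\delta_{k/D}$ and of $D$ times Lebesgue measure differ by $O(De^{-\pi^2D^2})$.

Condition \eqref{eq:D}, including its positive margin, is also necessary.

\begin{theorem}
\textbf{(Necessity of the density condition)}
Suppose that, for some $n$ and $A$,
\begin{equation}
  \left|\int f\,d(\hat x-x)\right|\le A\,\|f\|_{C^n}\sup_{s\in S}|\hat y_s-y_s|
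  \label{eq:lip}
\end{equation}
for every $\hat x\ge0$ and every smooth $f$ supported within $1/2$ of a point of $I$. Then \eqref{eq:D} holds with $\eta>0$ and $B$ depending only on $h$, $n$ and $A$.
\label{thm:nec}
\end{theorem}

For example, let $S=h\Z$. Then \eqref{eq:lip} holds for some $n$ and $A$ exactly when the upper Beurling density $\lim_{R\to\infty}\sup_{|J|=R}\#(T\cap J)/R$ is less than $1/(2h)$. The width of the kernel plays no part in this threshold.

Random sources form arbitrarily large clusters, so they violate \eqref{eq:D} on the whole line. Exact recovery nevertheless has the same threshold. We say that a set has \emph{density} $\rho$ if it has $\rho R+o(R)$ points in each of $[0,R]$ and $[-R,0]$.

\begin{theorem}
\textbf{(Threshold for exact recovery)}
Let $I=\R$ and let $S$ have density $\rho>0$.

(a) If $T$ has density $D<\rho/2$, then $x$ is the only non-negative measure with samples $y$.

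(b) If $T$ has a separated subset of density $D>\rho/2$ on which the weights are bounded away from zero, then another non-negative measure has the same samples.
\label{thm:exact}
\end{theorem}

By a \emph{Poisson field of intensity $D$} we mean a measure $x$ whose support is a Poisson process of intensity $D$ and whose weights are independent marks with a common law of finite mean. By the ergodic theorem, the sources with weight at least $\varepsilon$ and no neighbour within $\varepsilon$ have a density, which tends to $D$ as $\varepsilon\to0$. So recovery of a Poisson field almost surely succeeds if $\rho>2D$ and fails if $\rho<2D$.

Our last result shows that a fixed number of pixels per source is enough in every dimension.

\begin{theorem}
\textbf{(Poisson fields in dimension $d$)}
Let $x$ be a Poisson field of intensity $D$ in $\R^d$, let $\phi(t)=e^{-|t|^2}$ and let $S=h\Z^d$. If $Dh^d<2^{-d}$, then almost surely $x$ is the only non-negative measure on $\R^d$ with samples $y$. If $Dh^d>1$, then almost surely it is not.
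\label{thm:poisson}
\end{theorem}

\section{Proofs}

Below, $C$ and $c$ are positive constants that may change from line to line. We use two classical facts about the Gaussian \cite{ks}. First, $\det[\phi(z_i-s_j)]>0$ whenever $z_1<\dots<z_N$ and $s_1<\dots<s_N$. Second, a non-trivial combination of $N+1$ distinct translates of $\phi$ has at most $N$ real zeros, counted with multiplicity.

\subsection{Proof of Theorem \ref{thm:stable}}

We first construct certificates for $\pm\phi(\cdot-v)$ by one-sided interpolation, as in the Markov--Krein theory \cite{ks}. The difficulty is to bound their coefficients uniformly in the number of sources. For increasing tuples $\mathbf s,\mathbf z\in\R^N$, let
\begin{equation*}
  P(\mathbf s,\mathbf z)=\frac{\det[\phi(z_i-s_j)]}{\prod_i\phi(z_i-s_i)}
  =\frac{\det[e^{2z_is_j}]}{\prod_ie^{2z_is_i}},
  \qquad
  E_h(\zeta)=\sum_{i}e^{-2h|z_i-\zeta|}.
\end{equation*}
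Translating $\mathbf s$ does not change $P$. For fixed $\mathbf z$, it is therefore a function of the gaps $g_m=s_{m+1}-s_m$.

The next lemma compares $\mathbf s$ with a lattice. It rests on the known log-supermodularity of these determinants (see \cite{kt}), whose short proof we include. The upper bound in (a) is the classical Fischer-type inequality for totally positive matrices.

\begin{lemma}
\textbf{(Comparison with a lattice)}
Let $\mathbf s$ be $h$-separated.

(a) Split $\{1,\dots,N\}$ into consecutive blocks, and let $P_1,P_2,\dots$ be the values of $P$ on the corresponding subtuples. Then
\begin{equation*}
  \prod_{i<k\text{ in different blocks}}\left(1-e^{-2h(z_k-z_i)}\right)\le\frac{P}{P_1P_2\cdots}\le1.
\end{equation*}

(b) Let $\zeta\in[z_m,z_{m+1}]$. If $g_m$ is increased by $\gamma$ and the other gaps are kept fixed, then $\log P$ increases by an amount between $0$ and $\lceil\gamma/h\rceil E_h(\zeta)$.
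\label{lem:det}
\end{lemma}

\begin{IEEEproof}
Write $\ell=\log P$ and fix $i<j$. Let $[a,b]$ denote the determinant with $s_i,s_j$ replaced by $a,b$. For $a<a'$ near $s_i$ and $b<b'$ near $s_j$, the Pl\"ucker relation gives
\begin{equation*}
  [a,b][a',b']-[a,b'][a',b]=[a,a'][b,b'].
\end{equation*}
Sorting the columns shows that both factors on the right have sign $(-1)^{j-i-1}$. Hence $\partial_{s_i}\partial_{s_j}\ell\ge0$. On translation-invariant functions, $\partial_{g_m}=\sum_{i>m}\partial_{s_i}=-\sum_{i\le m}\partial_{s_i}$. Therefore
\begin{equation}
  \partial_{g_m}\partial_{g_{m'}}\ell=-\sum_{i\le m}\sum_{j>m'}\partial_{s_i}\partial_{s_j}\ell\le0,
  \qquad m\le m'.
  \label{eq:hess}
\end{equation}
As $g_m\to\infty$, the Laplace expansion shows that $P$ tends to the product $P_1P_2>0$ for the cut after index $m$. So $\ell$ is concave in $g_m$ and has a finite limit, which forces $\partial_{g_m}\ell\ge0$. By \eqref{eq:hess}, this derivative can only increase when any of the gaps is reduced.

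Put $\xi_i=e^{2hz_i}$. When all gaps equal $h$, the Vandermonde formula gives $P=\prod_{i<k}(1-\xi_i/\xi_k)$. In general, $\log(P_1P_2/P)$ is the integral of $\partial_{g_m}\ell$ from $g_m$ to $\infty$. It is non-negative, and it is largest when all gaps equal $h$. This proves (a) for two blocks, and repeated cutting gives the general case.

For (b), the same monotonicity shows that increasing $g_m$ by at most $h$ gains no more than increasing it from $h$ to $2h$ with all other gaps equal to $h$. The latter change multiplies $P$ by
\begin{equation*}
  \frac{e_{N-m}(\xi_1,\dots,\xi_N)}{\xi_{m+1}\cdots\xi_N}
  =\sum_{\#U=N-m}\ \prod_{i\in U\triangle\{m+1,\dots,N\}}e^{-2h|z_i-\zeta|}
  \le\prod_i\left(1+e^{-2h|z_i-\zeta|}\right)\le e^{E_h(\zeta)},
\end{equation*}
where $e_{N-m}$ is the elementary symmetric polynomial. We apply this $\lceil\gamma/h\rceil$ times.
\end{IEEEproof}

It follows that, when a sum of Gaussians has the largest possible number of zeros, its $j$th zero lies near the point where two consecutive terms balance.

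\begin{lemma}
\textbf{(Location of the zeros)}
Let $z_1\le\dots\le z_N$ list a finite set with each point repeated twice, and let $v_0<\dots<v_N$ be $h$-separated. There are $b_j>0$ such that
$F=\sum_{j=0}^N(-1)^jb_j\phi(\cdot-v_j)$
is non-negative on $\R$, vanishes at every $z_j$, and
\begin{equation}
  \log\frac{b_j}{b_{j-1}}=(v_j-v_{j-1})(v_j+v_{j-1}-2\zeta_j),
  \qquad|\zeta_j-z_j|\le\frac{E_h(z_j)}h,
  \label{eq:ratio}
\end{equation}
for some $\zeta_1,\dots,\zeta_N$.
\label{lem:zeros}
\end{lemma}

\begin{IEEEproof}
Split each double point $z$ into $z,z+\varepsilon$. Let $b_j$ be the determinant of $[\phi(z_i-v_k)]_{k\ne j}$. Then $F$ vanishes at the $N$ points $z_i$. These zeros are simple, there are no others, and $F>0$ near $-\infty$. So $F\ge0$ outside the intervals $(z,z+\varepsilon)$.

The tuples of centres that define $b_j$ and $b_{j-1}$ differ only in position $j$, where they have $v_{j-1}$ and $v_j$ respectively. With $\gamma=v_j-v_{j-1}$, the diagonal products contribute $\gamma(v_j+v_{j-1}-2z_j)$ to $\log(b_j/b_{j-1})$. To pass from the first tuple to the second, we increase $g_{j-1}$ by $\gamma$ and then decrease $g_j$ by $\gamma$, omitting a step if that gap does not exist. These steps move $\log P$ in opposite directions. By Lemma \ref{lem:det}(b) with $\zeta=z_j$, the net change has modulus at most $\lceil\gamma/h\rceil E_h(z_j)\le2\gamma E_h(z_j)/h$. This is \eqref{eq:ratio}.

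Finally, normalise $b_0=1$. By \eqref{eq:ratio}, the $b_j$ stay bounded above and below, and we let $\varepsilon\to0$ along a subsequence.
\end{IEEEproof}

It is enough to prove the theorem for finite $T$. Indeed, discarding distant sources preserves \eqref{eq:D}, and the uniform Gaussian bound on $\lambda$ lets us pass to the limit by a diagonal argument and dominated convergence. Put $w=(B+3)/\eta$ and $L=\lceil(1/h+1+B)/2\rceil$. By \eqref{eq:D}, a closed interval of length one contains at most $L$ sources.

\begin{lemma}
\textbf{(Certificates for a Gaussian)}
If $[v-w,v+w]\subset I$, then both $\phi(\cdot-v)$ and $-\phi(\cdot-v)$ have certificates with $|\lambda_s|\le Ce^{-c(s-v)^2}$, where $C$ and $c$ depend only on $h,\eta,B$.
\label{lem:gauss}
\end{lemma}

\begin{IEEEproof}
Remove from $S$ the sample in $(v-h/2,v+h/2)$, if there is one, and insert $v$. Label the resulting $h/2$-separated set increasingly as $(v_j)$, with $v_0=v$. Fix $m\in\{0,1\}$. List $T\cup\{v\}$ increasingly with each point repeated twice, as $z_{j_-+1},\dots,z_{j_+}$, choosing the labels so that $z_{m-1}=z_m=v$. Then $j_-<0\le j_+$, and $j_-$ has the parity of $m$.

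By \eqref{eq:D} and the choice of $w$, on each side of $v$ the number of samples exceeds twice the number of sources by at least three. So the centres $v_{j_-},\dots,v_{j_+}$ all exist. We apply Lemma \ref{lem:zeros} to them, with separation $h/2$, and normalise $b_0=1$. The coefficient of $\phi(\cdot-v)$ in $F$ is $(-1)^m$. The remaining terms thus form a certificate for $(-1)^{m+1}\phi(\cdot-v)$, and the two values of $m$ give the two signs.

We claim that, with $\vartheta=h\eta$,
\begin{equation}
  \zeta_j-v_j\ge\vartheta(v_j-v)-C\quad(j\ge1),\qquad
  v_{j-1}-\zeta_j\ge\vartheta(v-v_{j-1})-C\quad(j\le0).
  \label{eq:drift}
\end{equation}
Since $E_{h/2}$ is bounded in terms of $h$ and $L$, we may replace $\zeta_j$ by $z_j$. For $j\ge1$ we have $z_j\ge v$, $\,2\#(T\cap(v,z_j])\ge j-1$ and $\#(S\cap(v,v_j])\le j+1$. Hence \eqref{eq:D} gives
\begin{equation*}
  \#(S\cap(v,z_j])-\#(S\cap(v,v_j])\ge\eta(z_j-v)-B-2.
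\end{equation*}
If $z_j\ge v_j$, the left side is at most $(z_j-v_j)/h+1$, and the claim follows. If $z_j<v_j$, the left side is at most $B-\eta(v_j-z_j)$, again by \eqref{eq:D}. Then $v_j-v\le(2B+2)/\eta$, and the claim holds because $z_j\ge v$. The count for $j\le0$ is the mirror image, with $B+3$ in place of $B+2$.

By \eqref{eq:ratio} and \eqref{eq:drift}, for $j\ge1$,
\begin{equation}
  \log b_j\le\sum_{i=1}^j2(v_i-v_{i-1})\bigl(C-\vartheta(v_i-v)\bigr)
  \le2C|v_j-v|-\vartheta(v_j-v)^2.
  \label{eq:decay}
\end{equation}
The last bound holds for $j<0$ in the same way.
\end{IEEEproof}

We now pass from Gaussians to a general $f$. Since $|I|\ge2w+2$, we may translate so that $[-w-1,w+1]\subset I$ and $|u|\le w+1$. Let $T_1=T\cap[u-\Delta,u+\Delta]$ and $T_2=T\setminus T_1$, so that $r=\#T_1\le2L$. Define
\begin{equation*}
  \alpha=\frac1{2L(w+4)},\qquad
  G(t)=\phi(t)\prod_{z\in T_2,\,z>0}\left(1-e^{2\alpha(t-z)}\right)^2
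  \prod_{z\in T_2,\,z\le0}\left(1-e^{2\alpha(z-t)}\right)^2.
\end{equation*}
We have $\sum_{z\in T}e^{-2\alpha|z|}\le C$, and $T_2$ is at distance at least $\Delta/2$ from the support of $f$. So on that support $G$ is bounded below, and its derivatives up to order $4L$ are bounded, by constants depending only on $h,\eta,B,\Delta$. In the variable $\xi=e^{2\alpha t}$, the function $g(\xi)=f(t)/G(t)$, extended by zero, therefore satisfies $\|g\|_{C^{2r}}\le C$.

Let $H$ be the Hermite interpolant of $g$ at the double nodes $e^{2\alpha z}$, $z\in T_1$, with $H=0$ if $r=0$. By the remainder formula, the polynomial
\begin{equation*}
  p(\xi)=H(\xi)+\frac{\|g^{(2r)}\|_\infty}{(2r)!}\prod_{z\in T_1}(\xi-e^{2\alpha z})^2
\end{equation*}
satisfies $p\ge g$, with equality at the nodes. Newton's form of $H$ shows that the coefficients of $p$ are bounded, however close the nodes are. Thus $G(t)p(e^{2\alpha t})\ge f(t)$ on $\R$, with equality on $T$. For a Laurent polynomial $Q(\xi)=\sum_nQ_n\xi^n$, we can write
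\begin{equation}
  G(t)p(e^{2\alpha t})=\phi(t)Q(e^{2\alpha t})=\sum_n\beta_n\phi(t-\alpha n),
  \qquad\beta_n=Q_ne^{\alpha^2n^2}.
  \label{eq:expand}
\end{equation}

On the circle $|\xi|=e^{2\alpha\tau}$, the inequality $\log(1+e^a)\le\max(a,0)+e^{-|a|}$ gives
\begin{equation*}
  \log|Q(\xi)|\le4\alpha\sum_{z\in T\text{ between }0\text{ and }\tau}|\tau-z|+C(1+|\tau|)
  \le\frac{\tau^2}4+C(1+|\tau|),
\end{equation*}
because $2\alpha L\le1/4$. Cauchy's estimate with $\tau=\alpha n$ yields $|\beta_n|\le Ce^{-\alpha^2n^2/2}$.

If $I$ has a right endpoint $R$, then $R\ge w+1$, and every $n$ occurring in \eqref{eq:expand} satisfies $n\le2L(R+1)+2r\le2L(R+3)$. Hence $\alpha n\le(R+3)/(w+4)\le R-w$. The left endpoint is treated likewise. So Lemma \ref{lem:gauss} applies at every centre $\alpha n$. Adding the certificates of the terms in \eqref{eq:expand}, we obtain a certificate for $f$ with
\begin{equation*}
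  |\lambda_s|\le C\sum_ne^{-\alpha^2n^2/2}e^{-c(s-\alpha n)^2}.
\end{equation*}
This is at most $Ce^{-c(s-u)^2}$ after reducing $c$.

Our growth assumption on $x$ gives $y_s=O(e^{\gamma s^2})$ for every $\gamma>0$. So \eqref{eq:weak} applies to $\pm f$ whenever $\delta(u)<\infty$, and \eqref{eq:local} follows.

\subsection{Proof of Corollary \ref{cor}}

For (a), let $f_\varepsilon$ be a mollification of $f$ at scale $\varepsilon\le\Delta/8$. Then $\|f_\varepsilon\|_{C^{2r}}\le C\varepsilon^{1-2r}$ and $|f-f_\varepsilon|\le\varepsilon\chi$, where $0\le\chi\le1$ is a fixed smooth cut-off supported in $[u-\Delta/2,u+\Delta/2]$. We apply \eqref{eq:local} to $f_\varepsilon$ and to $\chi$. The error is then at most $C\varepsilon^{1-2r}\delta(u)+\varepsilon(2a+C\delta(u))$, and we optimise over $\varepsilon$.

For (b), choose a smooth $\psi$ with $\min(t^2,1)\le\psi(t)\le1$ and $\psi(t)=t^2$ near $0$. The function $\omega(t)=\prod_{z\in T}\psi(t-z)$ has bounded $C^{4L}$ norm. Take uniformly smooth cut-offs $\chi_i\ge0$ with $\sum\chi_i\le1$ on $\R$ and $\sum\chi_i=1$ on $I$. We may assume that $\chi_i$ is supported within $1/2$ of a point $u_i\in I$, with boundedly many $u_i$ in each unit interval.

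Apply Theorem \ref{thm:stable} with $\Delta=1$ to each $-\chi_i(1-\omega)$, and let $-\lambda^*$ be the sum of the certificates. Then $\|\lambda^*\|_\infty\le C$ and $q_{\lambda^*}\le1-\omega$, with equality on $T$. Hence $-q_{\lambda^*}''(t)\ge\omega''(t)\ge2\kappa_t$ for $t\in T$.

Since $S$ is separated, $\|q_\lambda\|_{C^3}\le C\|\lambda\|_\infty$. Let $\varepsilon=\|\lambda-\lambda^*\|_\infty\le c'\kappa_t^2$, and note that $\kappa_t\le1$. For small $c'$ we have $q_\lambda''\le-\kappa_t$ within distance $c\kappa_t$ of $t$, while $|q_\lambda'(t)|\le C\varepsilon$. So $q_\lambda'$ vanishes within $C\varepsilon/\kappa_t<c\kappa_t$ of $t$, and this zero is a local maximiser.

\subsection{Proof of Theorem \ref{thm:nec}}

We count dimensions, in the spirit of Landau \cite{landau}. The margin $\eta$ comes from the need to detect one additional source anywhere in the field.

Fix a bounded interval $J\subset I$, and let $W$ be the span of the distributions $\delta_t$ and $\delta_t'$, $t\in T\cap J$. Let $\|\nu\|$ be the supremum of $|\nu(f)|$ over the test functions in \eqref{eq:lip} with $\|f\|_{C^n}\le1$. We perturb the weights and positions of the sources in $J$ by $O(\varepsilon)$, possibly add a source $\varepsilon\delta_u$ with $u\in J$, divide \eqref{eq:lip} by $\varepsilon$ and let $\varepsilon\to0$. This gives
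\begin{equation}
  \|\nu\|\le A\sup_{s\in S}|(\phi*\nu)(s)|
  \qquad\text{for }\nu\in W\text{ and for }\nu\in\delta_u+W.
  \label{eq:linear}
\end{equation}
If $s$ is at distance at least $R$ from $J$, a partition of unity near $J$ shows that $|(\phi*\nu)(s)|\le C_ne^{-R^2/2}\|\nu\|$. Fix $R$ with $AC_ne^{-R^2/2}<1$. Then \eqref{eq:linear} remains true with $S$ replaced by the finite set $S_J$ of samples within $R$ of $J$.

In particular, sampling maps $W$ injectively into $\ell^\infty(S_J)$. The quotient $X$ of $\ell^\infty(S_J)$ by the image has dimension
\begin{equation*}
  m=\#S_J-2\,\#(T\cap J)\ge0.
\end{equation*}
For short $J$, this shows that every unit interval contains at most $L'=L'(h,n,A)$ sources.

Now take $\lfloor|J|\rfloor$ consecutive open unit intervals in $J$. In each, choose a point $u$ at distance at least $1/(2L'+2)$ from $T$. Let $e_u\in X$ be the class of $(\phi(u-s))_{s\in S_J}$. A bump at $u$ that vanishes near $T$ shows that $\|\nu\|\ge c$ on $\delta_u+W$. By \eqref{eq:linear}, $\|e_u\|_X\ge c/A$. On the other hand, for all choices of signs,
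\begin{equation*}
  \Bigl\|\sum_u\pm e_u\Bigr\|_X\le\sup_s\sum_u\phi(u-s)\le4.
\end{equation*}
By Auerbach's lemma, there are functionals $\xi_1,\dots,\xi_m$ of norm one on $X$ such that $\|e\|_X\le\sum_i|\xi_i(e)|$ for all $e\in X$. Therefore
\begin{equation*}
  \frac cA\lfloor|J|\rfloor\le\sum_{i=1}^m\sum_u|\xi_i(e_u)|\le4m.
\end{equation*}
Since $\#S_J\le\#(S\cap J)+2(R/h+1)$, this proves \eqref{eq:D}.

\subsection{Proof of Theorem \ref{thm:exact}}

\emph{Part (a).} We may assume that $D>0$, because a certificate for a larger set is also one for $T$. Fix $v\in\R$, and repeat the construction of Lemma \ref{lem:gauss} for $T\cap[v-R,v+R]$. The labels $v_j$ and $z_j$ do not depend on $R$. The densities give $v_j=j/\rho+o(|j|)$ and $z_j=j/(2D)+o(|j|)$. They also imply that $[t,t+1]$ contains $o(|t|)$ sources, so $E_{h/2}(z_j)=o(|j|)$ uniformly in $R$. Hence \eqref{eq:drift} and \eqref{eq:decay} hold for any $0<\vartheta<\rho/(2D)-1$, with a constant that depends on $v$ but not on $R$.

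Letting $R\to\infty$, we obtain certificates for $\pm\phi(\cdot-v)$ whose coefficients have Gaussian decay. If $\hat y=y$, then \eqref{eq:weak} gives $(\phi*\hat x)(v)=(\phi*x)(v)$ for every $v$. The measures $e^{-t^2}d\hat x$ and $e^{-t^2}dx$ thus have the same finite two-sided Laplace transform, so $\hat x=x$.

\emph{Part (b).} We leave the rest of the measure unchanged and rescale. We may then assume that $x=2\sum_{t\in T}\delta_t$, where $T$ is $\Delta$-separated and has density $D>\rho/2$. The plan is to split every source in two and then repair the samples by adjusting the weights. For small $\gamma>0$ and $\varepsilon\le\min(\Delta/4,1)$, put
\begin{equation*}
  \varepsilon_t=\varepsilon e^{-\gamma t^2},\qquad Z=\{t\pm\varepsilon_t:t\in T\}.
\end{equation*}
We call $t\pm\varepsilon_t$ twins, and we write $\varepsilon_z=\varepsilon_t$ for either twin $z$.

\begin{lemma}
\textbf{(Correcting one sample)}
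There is $c>0$ such that each $s\in S$ admits a signed measure $\mu_s$ on $Z$ for which $\phi*\mu_s$ equals $1$ at $s$, vanishes on the rest of $S$, and
\begin{equation*}
  |\mu_s(\{z\})|\le C_\theta\,\varepsilon_z^{-1}e^{\theta s^2-c(z-s)^2}
  \qquad\text{for every }\theta>0.
\end{equation*}
The constants do not depend on $s$, $z$, $\varepsilon$ or $\gamma$.
\label{lem:correct}
\end{lemma}

\begin{IEEEproof}
Here $o(X)$ denotes a quantity bounded by $\theta X+C_\theta$ for every $\theta>0$. Label $S$ and $Z$ increasingly, with $s_0=s$ and with $z_0$ a point of $Z$ nearest to $s$. Then
\begin{equation*}
  s_i-s=i/\rho+o(|i|+|s|),\qquad z_i-s=i/(2D)+o(|i|+|s|).
\end{equation*}
We solve the square system $\sum_i\mu_i\phi(z_i-s_j)=\mathbf 1_{j=0}$ on a long range of indices consisting of complete pairs of twins. By Cramer's rule, $|\mu_k|$ is the minor without $z_k$ and $s_0$, divided by the full determinant. We take $k\ge0$, the other case being symmetric.

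The logarithm of the ratio of the diagonal products is
\begin{equation*}
  (z_0-s_0)^2+\sum_{i=1}^k(z_i-z_{i-1})(z_i+z_{i-1}-2s_i)
  \le-\left(\frac{2D}\rho-1\right)(z_k-s)^2+o(k^2+s^2).
\end{equation*}
To see the inequality, substitute $s_i-s=(2D/\rho)(z_i-s)+o(k+|s|)$, use $2z_i\ge z_i+z_{i-1}$, and telescope.

It remains to compare the two values of $P$. The \emph{middle} indices are those of the pairs that meet $\{z_0,\dots,z_k\}$. The blocks to their left and right are common to both determinants, and we call their values $P_-$ and $P_+$. For the full determinant, apply the lower bound of Lemma \ref{lem:det}(a) with the middle cut into singletons. Each middle pair contributes at least $c\varepsilon_t$. Since $T$ is separated, all other factors together contribute at least $e^{-C(k+1)}$. So
\begin{equation*}
  P_{\rm full}\ge P_-P_+\,e^{-C(k+1)}\prod_{\text{middle pairs}}\varepsilon_t.
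\end{equation*}
For the minor, apply the upper bound with the middle cut into its unbroken pairs and one singleton. A pair matched to two samples at distance $g$ contributes $1-e^{-4\varepsilon_tg}\le4\varepsilon_te^g$. These distances sum to $O(k+|s|+1)$. Hence
\begin{equation*}
  P_{\rm minor}/P_{\rm full}\le\varepsilon_{z_k}^{-1}e^{C(k+|s|+1)}.
\end{equation*}
As $k\le C(|z_k-s|+|s|+1)$, the stated bound follows with $c=D/\rho-1/2$, uniformly in the range of indices. For $\gamma<1$, a diagonal argument and dominated convergence give $\mu_s$.
\end{IEEEproof}

Let $x_1=\sum_{z\in Z}\delta_z$ and $r_s=y_s-(\phi*x_1)(s)$. We use twice the inequality $\alpha a^2+\beta(a-b)^2\ge\alpha\beta b^2/(\alpha+\beta)$. The splitting is symmetric, so for small $\gamma$ Taylor's formula gives
\begin{equation*}
  |r_s|\le C\sum_{t\in T}\varepsilon_t^2e^{-(t-s)^2/2}\le C\varepsilon^2e^{-7\gamma s^2/4}.
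\end{equation*}
Fix $\gamma$ small compared with the constant $c$ of Lemma \ref{lem:correct}, and take $\theta=\gamma/4$. Then
\begin{equation*}
  \sum_s|r_s|\,|\mu_s(\{z\})|
  \le\frac{C\varepsilon^2}{\varepsilon_z}\sum_se^{-3\gamma s^2/2-c(z-s)^2}
  \le\frac{C\varepsilon^2}{\varepsilon_z}e^{-5\gamma z^2/4}\le C\varepsilon.
\end{equation*}
For small $\varepsilon$, the measure $\hat x=x_1+\sum_sr_s\mu_s$ is therefore non-negative. It has samples $y$ and no mass on $T$.

\subsection{Proof of Theorem \ref{thm:poisson}}

As is usual for positive measures, we build certificates from squares. We find them by a dimension count for stationary random operators, using mass transport as in \cite{al}. We also use the Mecke formula \cite{lp}: for measurable $H\ge0$,
\begin{equation*}
  \E\sum_{\text{distinct }t_1,\dots,t_n\in T}H\bigl(t_1,\dots,t_n,T\setminus\{t_1,\dots,t_n\}\bigr)
  =D^n\int\E\,H(t_1,\dots,t_n,T)\,dt_1\cdots dt_n.
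\end{equation*}
The same holds with marks, which are then integrated against their law.

Let $k(t)\in\ell^2(\Z^d)$ have entries $k_j(t)=e^{-|t-2hj|^2/2}$. For $b\in\ell^2$, put $g_b(t)=\langle b,k(t)\rangle$. This function is real analytic, and its Fourier transform shows that it is non-zero if $b\ne0$. The vectors $k(t)$ at distinct points are linearly independent, since up to row and column factors they are distinct exponentials in $j$. Let $V(T)$ be the closed span of $\{k(t):t\in T\}$, and let $\Pi_T$ be the orthogonal projection onto $V(T)^\perp$. We write $e_j$ for the standard basis. In Steps 1--3, $D(2h)^d<1$.

\emph{Step 1: $\Pi_T$ has infinite rank.} Tile $\R^d$ by the cells $\Omega_j=2h(j+[0,1)^d)$. Let $w_t$ be the reciprocal of the number of sources in the cell of $t$. The map $Ab=(w_tg_b(t))_{t\in T}$ is bounded from $\ell^2(\Z^d)$ to $\ell^2(T)$, and its kernel is $V(T)^\perp$. The operator $U=A(A^*A+\varepsilon)^{-1/2}$ is a contraction, and $U^*U$ increases to $1-\Pi_T$ as $\varepsilon\to0$. By stationarity,
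\begin{equation}
  \E\|Ue_0\|^2=\sum_j\E\sum_{t\in T\cap\Omega_j}U_{t,0}^2
  =\E\sum_{t\in T\cap\Omega_0}\sum_jU_{t,-j}^2
  =\E\sum_{t\in T\cap\Omega_0}\|U^*e_t\|^2.
  \label{eq:transport}
\end{equation}
The right side is at most $D(2h)^d<1$. So $\E\langle\Pi_Te_0,e_0\rangle>0$, and by the ergodic theorem $\Pi_T$ almost surely has infinite trace.

\emph{Step 2: the data determine the integrals of squares.} We have
\begin{equation*}
  k_i(t)k_j(t)=e^{-h^2|i-j|^2}\phi\bigl(t-h(i+j)\bigr).
\end{equation*}
Put $Y_i=\sum_je^{-h^2|i-j|^2}y_{h(i+j)}$, and call $b\in\ell^2$ \emph{admissible} if $\sum_ib_i^2Y_i<\infty$. If $\hat y=y$ and $b$ is admissible, then Fubini's theorem gives
\begin{equation}
  \int g_b^2\,d\hat x=\int g_b^2\,dx.
  \label{eq:squares}
\end{equation}
All the vectors $\Pi_Te_j$ are almost surely admissible, because stationarity gives
\begin{equation*}
  \E\sum_i\langle\Pi_Te_0,e_i\rangle^2Y_i=\E\bigl(Y_0\|\Pi_Te_0\|^2\bigr)\le\E Y_0<\infty.
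\end{equation*}
By \eqref{eq:squares}, any $\hat x$ with $\hat y=y$ is thus carried by the set $\{z:k(z)\in V(T)\}$.

By Step 1 and analyticity, this set has Lebesgue measure zero. Adding one source changes the $Y_i$ by a bounded amount, so it does not affect admissibility. The Mecke formula with $n=1$ now shows that, almost surely, every $t\in T$ has an admissible $b^t$ with $g_{b^t}(t)=1$ and $g_{b^t}=0$ on $T\setminus\{t\}$. If $\hat x$ is carried by $T$, then \eqref{eq:squares} gives $\hat x(\{t\})=a_t$. It remains to show that $k(z)\in V(T)$ only for $z\in T$.

\emph{Step 3: there are no other common zeros.} This is an infinite-dimensional version of the classical trisecant argument. Let $V_\infty$ be the intersection of the spaces $V(T\setminus F)$ over all finite $F$. By Kolmogorov's zero--one law, $V_\infty$ is almost surely equal to a fixed subspace, which is then invariant under shifts. It is a proper subspace by Step 1. A non-zero finite combination of vectors $k(z)$ has a non-zero analytic Fourier series, so its shifts span a dense subspace of $\ell^2$. Hence $V_\infty$ contains no such combination.

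Suppose that $k(z)\in V(T)$ with $z\notin T$, and put $\gamma_t=g_{b^t}(z)$. For finite $F\subset T$, the space $V(T)$ is the sum of $V(T\setminus F)$ and the span of the $k(t)$, $t\in F$. Pairing with the $b^t$ gives
\begin{equation*}
  k(z)-\sum_{t\in F}\gamma_tk(t)\in V(T\setminus F).
\end{equation*}
If only finitely many $\gamma_t$ were non-zero, this would put a non-zero finite combination in $V_\infty$. So we can choose $F=\{t_1,\dots,t_n\}$, with $n=d+1$, such that
\begin{equation}
  f(z)=\sum_{i=1}^n\gamma_if(t_i),\qquad\gamma_1\cdots\gamma_n\ne0,
  \label{eq:secant}
\end{equation}
where $f=\Pi_{T\setminus F}k$. By the Mecke formula and Step 1, it suffices to prove the following: if $f=\Pi k$ for a fixed projection $\Pi$ of infinite rank, then the tuples $(t_1,\dots,t_n)$ for which \eqref{eq:secant} has a solution $(\gamma,z)$ form a null set.

The values of $f$ span an infinite-dimensional space. Modulo any finite-dimensional subspace, $f(t)$ and its first partial derivatives span at least two dimensions for some $t$. Otherwise the direction of $f$ in the quotient would be constant on a ball, and by analyticity all its values would lie on one line. By induction, the values and first derivatives of $f$ at $t_1,\dots,t_n$ span at least $2n$ dimensions for some tuple. By analyticity, this holds for almost every tuple.

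At a solution of \eqref{eq:secant} with such a tuple, the derivative of $\sum_i\gamma_if(t_i)-f(z)$ in $(t_1,\dots,t_n,\gamma,z)$ has rank at least $2n$. These solutions are therefore covered by countably many manifolds of dimension $(dn+n+d)-2n=dn-1$. Their projection to $\R^{dn}$ is null, which completes the proof of uniqueness.

\emph{Step 4: the case $Dh^d>1$.} We now use cells of side $h$, and we let $w_t$ be $\min(a_t,1)$ divided by the number of sources in the cell of $t$. Define $A\lambda=(w_tq_\lambda(t))_{t\in T}$ on $\ell^2(S)$, and define $U$ as before. The left side of \eqref{eq:transport} is at most $1$. If $A^*$ were almost surely injective, the right side would tend to $Dh^d>1$. So $A^*$ has a unit null vector $\xi$ with positive probability, and hence almost surely by ergodicity. The measure $x+\sum_tw_t\xi_t\delta_t$ is non-negative, differs from $x$, and has samples $y$.

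\section{Conclusion}

On the line, non-negative Gaussian super-resolution has a critical density of two samples per source, which is the number of unknown parameters. Stability is uniform in the size of the field exactly when this density is exceeded by a fixed margin on all long intervals. The dual certificates then have bounded coefficients, and the error at a point is governed by the nearby noise. For Poisson sources on a pixel grid in any dimension, exact recovery holds up to a source density proportional to the pixel density.

Three questions remain open. We have not determined the optimal growth of the constant in Theorem \ref{thm:stable}, nor what happens at $\rho=2D$ in Theorem \ref{thm:exact}. For $d\ge2$, Theorem \ref{thm:poisson} gives uniqueness without a noise bound, and it places the critical number of pixels per source only between $1$ and $2^d$.

\end{document}
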